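# A short proof of the RIC–ROC recovery guarantee for weighted $\ell_r-\ell_1$ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zhang bounded the recovery error of constrained weighted $\ell_r-\ell_1$ minimization under the condition
$$\delta_s+\nu(s)\theta_{s,s}<1$$
on the restricted isometry constant (RIC) and the restricted orthogonality constant (ROC). We give a short, self-contained proof of their theorem with the same constants. The original proof imports two lemmas of Cai and Zhang, one resting on a decomposition into sparse vectors and the other comparing power sums. We replace both by a single coordinatewise inequality. Like the original proof, ours requires that the signal be feasible and that the denominator in $\nu(s)$ be positive. The second requirement is implicit in the original statement, and we show by an example that it cannot be dropped.

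**Key words.** Compressed sensing; Weighted $\ell_r-\ell_1$ minimization; Restricted isometry constant; Restricted orthogonality constant

## 1 Introduction

Compressed sensing seeks to estimate a sparse or nearly sparse signal $x\in\mathbb R^n$ from the data
$$y=Ax+e, \tag{1.1}$$
where the matrix $A\in\mathbb R^{m\times n}$ is known, $m$ is typically much smaller than $n$, and $e$ is noise. The standard method is $\ell_1$ minimization [1]. Zhou and Yu [2] proposed the non-convex alternative
$$\min_{z\in\mathbb R^n}\ \|z\|_r^r-\alpha\|z\|_1^r\quad\text{subject to}\quad\|Az-y\|_2\le\epsilon, \tag{1.2}$$
where $0<r\le1$, $0\le\alpha\le1$ and $\|z\|_r^r=\sum_i|z_i|^r$. We study it through two quantities due to Candès and Tao [1]. A vector is called $s$-sparse if it has at most $s$ nonzero entries.

**Definition 1.1.** *Let $s$ be an integer with $1\le s\le n/2$. The RIC $\delta_s$ and the ROC $\theta_{s,s}$ of $A$ are the least nonnegative numbers for which*
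$$(1-\delta_s)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta_s)\|u\|_2^2,\qquad |\langle Au,Az\rangle|\le\theta_{s,s}\|u\|_2\|z\|_2$$
*whenever $u$ and $z$ are $s$-sparse and have disjoint supports.*

Cai and Zhang [3] proved that $\delta_s+\theta_{s,s}<1$ is a sharp recovery condition for $\ell_1$ minimization. Conditions of this form were later obtained by Chen and Li [4] for recovery with prior support information, and by Wang and Wang [5] for $\ell_{1-2}$ minimization. Huang and Zhang [6, Theorem 3.1] established the corresponding result for (1.2).

The proof in [6], the only one known to us, controls the tail of the recovery error with two imported results. A power-sum inequality [7, Lemma 5.3] converts an $\ell_r$ bound on the tail into an $\ell_1$ bound. An inner product estimate [3, Lemma 5.1], obtained by inductively splitting a dense vector into sparser ones, then brings in the ROC. Finally, the power-sum inequality is applied again to give an $\ell_2$ bound. The splitting is best known as the sparse representation of a polytope [8], which Song and Xia [9] applied to the $r$th powers of the tail entries in their analysis of $\ell_r$ minimization.

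Our observation is that the proof pairs the tail with only two vectors, and that against any one vector the tail is dominated by a single explicit $s$-sparse vector. This follows directly from the $\ell_r$ and $\ell_\infty$ bounds on the tail. The decomposition, the power-sum inequality and the intermediate $\ell_1$ estimate are therefore all unnecessary. We retain the remaining steps of [3, 6], namely the cone inequality, the RIC estimate of the largest entries and the final rearrangement, and we prove them in full.

Section 2 contains the one lemma we need. Section 3 states the theorem, Section 4 proves it, and Section 5 concludes.

## 2 Preliminaries

For $w\in\mathbb R^n$ and an index set $S$ with complement $S^c$, the vector $w_S$ agrees with $w$ on $S$ and vanishes elsewhere. We write $w_{\max(s)}$ for $w_S$ when $S$ indexes $s$ entries of largest magnitude, with ties broken arbitrarily. The sign function acts entrywise, with $\operatorname{sgn}0=0$, and $t_+=\max\{t,0\}$.

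**Lemma 2.1.** *Let $0<r\le1$ and $\rho>0$, and let $v\in\mathbb R^n$ satisfy $\|v\|_\infty\le\rho$ and $\|v\|_r^r\le s\rho^r$. Then for every $w\in\mathbb R^n$,*
$$|\langle v,w\rangle|\le\langle z,w\rangle,\qquad\text{where } z=\rho\operatorname{sgn}(w_{\max(s)}).$$

*Proof.* By scaling, take $\rho=1$. Let $\tau$ be the $s$th largest of $|w_1|,\dots,|w_n|$. Since $|v_i|\le|v_i|^r\le1$,
$$|v_i||w_i|=|v_i|(|w_i|-\tau)+\tau|v_i|\le(|w_i|-\tau)_++\tau|v_i|^r. \tag{2.3}$$
Summing over $i$ gives $|\langle v,w\rangle|\le(\|w_{\max(s)}\|_1-s\tau)+s\tau=\langle z,w\rangle$. □

The idea of the lemma is classical. For $r=1$ it expresses the duality between the norms $\|w_{\max(s)}\|_1$ and $\max\{\|v\|_\infty,\|v\|_1/s\}$ [10, Chapter IV], and it is a dual form of the polytope representation in [8]. Thresholding at $\tau$ is a standard way to handle a sum of largest entries [11]. Our contribution is its use in place of both lemmas imported by [6].

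## 3 Main results

The following is [6, Theorem 3.1], written with the abbreviations
$$c=2^{\frac1r-1},\qquad K=\sqrt{1+c^2},\qquad \beta=\frac{\alpha^{1/r}\sqrt n}{s^{1/r-1/2}}.$$

**Theorem 3.1.** *Let $0<r\le1$, $0\le\alpha\le1$ and $1\le s\le n/2$. Suppose that $c^3\beta<1$, and put*
$$\nu(s)=\frac{c^2K\beta}{1-c^3\beta}+c.$$
*Let $y$ be given by (1.1) with $\|e\|_2\le\min\{\epsilon,\eta\}$, and let $T$ index $s$ entries of $x$ of largest magnitude. If*
$$\delta_s+\nu(s)\theta_{s,s}<1, \tag{3.4}$$
*then every minimizer $\hat x$ of (1.2) satisfies*
$$\|\hat x-x\|_2\le C_1\|x_{T^c}\|_r+C_2(\epsilon+\eta), \tag{3.5}$$
*where*
$$C_1=\frac{2^{1/r}M}{\lambda(s)\,s^{1/r-1/2}},\qquad C_2=\frac{K\sqrt{1+\delta_s}}{\lambda(s)D},$$
*with*
$$D=1-\delta_s-c\,\theta_{s,s},\qquad M=\frac{c^2K\theta_{s,s}}{D}+c^3,\qquad\lambda(s)=1-M\beta.$$

**Remark 3.2.** Substituting $c^2=2^{2/r-2}$ and $c^3=2^{3/r-3}$ gives exactly the expressions for $\nu(s)$, $\lambda(s)$, $C_1$ and $C_2$ in [6]. Our noise hypothesis covers the one made there, $\|e\|_2\le\epsilon\le\eta$. When $x$ is $s$-sparse and $\epsilon=\eta=0$, the theorem gives $\hat x=x$.

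**Remark 3.3.** The assumption $c^3\beta<1$ says that the denominator in $\nu(s)$ is positive. It is not written in [6], but the proof there needs $D>0$ and $\lambda(s)>0$, and these force $c^3\beta\le M\beta<1$.

Without it the statement is false. Take $r=s=1$, $\alpha=\frac12$, $n=16$ and $A=(1,\frac12,\dots,\frac12)\in\mathbb R^{1\times16}$. Then $\delta_1=\frac34$, $\theta_{1,1}=\frac12$ and $\nu(1)=1-2\sqrt2$, so (3.4) holds. Both $D=-\frac14$ and $\lambda(1)=4\sqrt2-1$ are nonzero. For $x=(0,2,0,\dots,0)^\top$, $e=0$ and $\epsilon=\eta=0$, the right side of (3.5) vanishes. Yet the unique minimizer of (1.2) is $(1,0,\dots,0)^\top\ne x$.

**Remark 3.4.** The proof also covers the objective $\|z\|_r^r-\alpha\|z\|_2^r$ of [6, Remark 3.4]. One replaces the $\ell_1$ norm by the $\ell_2$ norm in Step 1 below, and $\sqrt n$ by $1$ in $\beta$.

## 4 Proof

*Proof of Theorem 3.1.* Write $\delta=\delta_s$ and $\theta=\theta_{s,s}$. Since $\nu(s)\ge c$, condition (3.4) gives $D>0$. It also gives $\lambda(s)>0$, because
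$$D\lambda(s)=(1-c^3\beta)\bigl(1-\delta-\nu(s)\theta\bigr).$$
We may therefore assume that $h=\hat x-x\neq0$. Let $S$ index $s$ entries of $h$ of largest magnitude, and put
$$u=h_S,\qquad v=h_{S^c},\qquad \sigma=\frac{2^{1/r}\|x_{T^c}\|_r}{s^{1/r-1/2}},\qquad R=\bigl(\|u\|_2^r+\sigma^r+\beta^r\|h\|_2^r\bigr)^{1/r}.$$

*Step 1: the lemma applies to $v$.* Since $x$ is feasible, $\hat x$ is a minimizer and $t\mapsto t^r$ is increasing and subadditive,
$$\sum_i\bigl(|x_i+h_i|^r-|x_i|^r\bigr)\le\alpha\bigl(\|x+h\|_1^r-\|x\|_1^r\bigr)\le\alpha\|h\|_1^r.$$
By subadditivity again, the $i$th summand is at least $-|h_i|^r$ for $i\in T$, and at least $|h_i|^r-2|x_i|^r$ for $i\notin T$. Together with the choice of $S$, this yields the cone inequality
$$\|v\|_r^r-\|u\|_r^r\le\|h_{T^c}\|_r^r-\|h_T\|_r^r\le2\|x_{T^c}\|_r^r+\alpha\|h\|_1^r.$$
Hölder's inequality gives $\|u\|_r^r\le s^{1-r/2}\|u\|_2^r$ and $\|h\|_1\le\sqrt n\|h\|_2$, so $\|v\|_r^r\le s^{1-r/2}R^r$. Also $\|v\|_\infty\le\|u\|_2/\sqrt s\le R/\sqrt s$. Thus Lemma 2.1 applies with $\rho=R/\sqrt s$. For any $w$, its vector $z$ is $s$-sparse, vanishes wherever $w$ does, and has $\|z\|_2\le R$.

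*Step 2: two choices of $w$.* Taking $w=v$ gives $\|v\|_2^2\le\langle z,v\rangle\le R\|v\|_2$, and hence
$$\|v\|_2\le R. \tag{4.6}$$
Taking $w=(A^\top Au)_{S^c}$ gives a vector $z$ supported in $S^c$, and hence
$$|\langle Au,Av\rangle|=|\langle v,w\rangle|\le\langle z,w\rangle=\langle Au,Az\rangle\le\theta R\|u\|_2.$$
Put $E=\sqrt{1+\delta}\,(\epsilon+\eta)$. As $\|Ah\|_2\le\|A\hat x-y\|_2+\|e\|_2\le\epsilon+\eta$, we obtain
$$(1-\delta)\|u\|_2^2\le\|Au\|_2^2=\langle Au,Ah\rangle-\langle Au,Av\rangle\le(E+\theta R)\|u\|_2. \tag{4.7}$$

*Step 3: solving for $\|h\|_2$.* Put $b=\sigma+\beta\|h\|_2$. Convexity of $t\mapsto t^{1/r}$ gives $(p^r+q^r)^{1/r}\le c(p+q)$ for $p,q\ge0$. Using this twice, we get $R\le c\|u\|_2+c^2b$, so (4.7) implies $D\|u\|_2\le E+c^2\theta b$. Now (4.6), the triangle inequality in $\mathbb R^2$ and $c^2\le c^3$ give
$$\|h\|_2\le\sqrt{\|u\|_2^2+\bigl(c\|u\|_2+c^2b\bigr)^2}\le K\|u\|_2+c^2b\le\frac{KE}{D}+Mb.$$
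Subtracting $M\beta\|h\|_2$ leaves $\lambda(s)\|h\|_2\le M\sigma+KE/D$, which is (3.5). □

## 5 Conclusion

We have reproved the recovery theorem of Huang and Zhang with its original constants, making explicit the positivity assumption on which it depends. The scalar inequality (2.3) controls both the size of the tail of the error and its interaction with the largest entries. Beyond the definitions of the RIC and the ROC, the rest of the argument uses only elementary norm inequalities.

## References

[1] Candès, E. J., Tao, T. (2005). Decoding by linear programming. IEEE Transactions on Information Theory, 51(12), 4203-4215.

[2] Zhou, Z., Yu, J. (2019). A new nonconvex sparse recovery method for compressive sensing. Frontiers in Applied Mathematics and Statistics, 5, 14.

[3] Cai, T. T., Zhang, A. (2013). Compressed sensing and affine rank minimization under restricted isometry. IEEE Transactions on Signal Processing, 61(13), 3279-3290.

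[4] Chen, W., Li, Y. (2019). Recovery of signals under the condition on RIC and ROC via prior support information. Applied and Computational Harmonic Analysis, 46(2), 417-430.

[5] Wang, W., Wang, J. (2019). Improved sufficient condition of $\ell_{1-2}$-minimisation for robust signal recovery. Electronics Letters, 55(22), 1199-1201.

[6] Huang, J., Zhang, F. (2022). A new sufficient condition for non-convex sparse recovery via weighted $\ell_r-\ell_1$ minimization. Optimization Online, https://optimization-online.org/2022/04/8873/.

[7] Cai, T. T., Zhang, A. (2013). Sharp RIP bound for sparse signal and low-rank matrix recovery. Applied and Computational Harmonic Analysis, 35(1), 74-93.

[8] Cai, T. T., Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Transactions on Information Theory, 60(1), 122-132.

[9] Song, C.-B., Xia, S.-T. (2013). Sparse signal recovery by $\ell_q$ minimization under restricted isometry property. arXiv:1310.2410.

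[10] Bhatia, R. (1997). Matrix Analysis. Graduate Texts in Mathematics 169, Springer.

[11] Ogryczak, W., Tamir, A. (2003). Minimizing the sum of the $k$ largest functions in linear time. Information Processing Letters, 85(3), 117-122.
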